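# On Countable Reduction for the Ioffe Geometric Subdifferential of a Supremum of Uniformly Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether each subgradient of the supremum of a uniformly Lipschitz family on a Banach space $X$ is a subgradient, at the same point, of the supremum of every sufficiently large countable subfamily. For the Clarke subdifferential, this holds if and only if $X$ has Corson's property (C). For the Ioffe geometric subdifferential, it holds whenever the injective tensor square of $X$ has property (C), and hence in every weakly compactly generated space. This condition is also necessary when $X$ is a $C(K)$ space or has a Markushevich basis. Whether the reduction for the geometric subdifferential holds in all weakly Lindelöf determined spaces is independent of ZFC.

*Keywords:* Supremum function, Ioffe geometric subdifferential, Clarke subdifferential, countable reduction, Corson's property (C), Maharam type.

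*2020 Mathematics Subject Classification:* 49J52, 46B26, 03E35.

## 1. Introduction

Given functions $\{f_t\}_{t\in T}$ on a Banach space $X$ and a nonempty set $S\subseteq T$, put
$$f_S(x):=\sup_{t\in S}f_t(x),\qquad f:=f_T .$$
A basic task of nonsmooth analysis is to describe the subgradients of $f$ in terms of the data. Exact formulae are available for convex data (see, e.g., [4, 9]). Upper estimates for nonconvex data were obtained in [2, 15] for uniformly Lipschitz families, and in [16] for lower semicontinuous families on Asplund spaces. Pérez-Aros, Salas and Vilches [17] carried these estimates over to the Ioffe geometric subdifferential $\partial_G$ on smooth weakly compactly generated (WCG) spaces.

These estimates use finite subfamilies, at the price of moving the reference point and taking weak* closures. Some limiting operation is unavoidable. For $f_n(x)=x/n$ on $\mathbb R$, zero is a subgradient of $f$ at the origin, but not of any finite maximum of the data. This suggests the following question.

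*If countable subfamilies are allowed, can one keep both the point and the subgradient fixed?*

The answer is known in two cases. If $X$ is separable and the data are lower semicontinuous, then $f=f_S$ for some countable $S$, by the Lindelöf property. For bounded families of linear functionals, a theorem of Pol [20] says that the answer is positive exactly when $X$ has the property (C) of Corson [5]. To our knowledge, nonconvex data on nonseparable spaces have not been considered. Separable reduction theorems, such as those in [7], address a different matter, since they compare a function with its restrictions to subspaces. Here the subgradient has to be recovered on the whole space.

For nonconvex data, the subdifferential of $f_S$ is not monotone in $S$, even when all indices are active. We therefore ask for a countable set $T_0$ such that the given subgradient belongs to the subdifferential of $f_S$ for *every* countable $S\supseteq T_0$. We speak of *countable reduction* when this is possible for all uniformly Lipschitz families.

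We prove that countable reduction holds for $\partial_G$ in every WCG space, which answers the question for uniformly Lipschitz data in the spaces of [17]. More generally, the answer depends on the subdifferential. For viscosity subdifferentials, countable reduction holds only in separable spaces. For the Clarke subdifferential, it is equivalent to property (C). For $\partial_G$, it holds if the injective tensor product $X\widehat\otimes_\varepsilon X$ has property (C), and the converse is true for $C(K)$ spaces and for spaces with a Markushevich basis.

The last two subdifferentials can behave differently. Under Martin's axiom and the negation of the continuum hypothesis (MA+¬CH), both admit countable reduction in every weakly Lindelöf determined (WLD) space. Under CH, we construct a WLD space and a uniformly Lipschitz family of concave functions with $f\equiv0$ such that $0\notin\partial_Gf_S(0)$ for every countable $S$.

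Section 2 collects notation and the results that we quote. Section 3 describes nonstationarity by means of descent sets and shows how to combine such sets along a monotone family. The main results are proved in Section 4, and the example under CH is built in Section 5. Section 6 contains some consequences and the case that remains open.

## 2. Preliminaries

Throughout, $X$ is a real Banach space with closed unit ball $\mathbb B_X$, and $\mathbb B_{X^*}$ carries the weak* topology. We write $B(x,r)$ and $B[x,r]$ for open and closed balls, $d_Z$ for the distance to a set $Z$, and $\Delta_n$ for the unit simplex of $\mathbb R^n$. The first uncountable ordinal is $\omega_1$. Subfamilies are understood to be nonempty.

Let $g$ be Lipschitz near $\bar x$. For a finite-dimensional subspace $L\subseteq X$ and $u$ near $\bar x$, set
$$\partial^-_Lg(u):=\Big\{y^*\in X^*:\ \langle y^*,h\rangle\le\liminf_{s\to0^+}\frac{g(u+sh)-g(u)}s\ \text{ for all }h\in L\Big\}.$$
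For Lipschitz functions, the geometric and approximate subdifferentials agree [11, Proposition 3.3] (see also [10]). Thus
$$\partial_Gg(\bar x)=\bigcap_{L}\ \bigcap_{r>0}\ \mathrm{cl}^{w^*}\bigcup_{u\in B(\bar x,r)}\partial^-_Lg(u).\tag{1}$$
The Clarke subdifferential $\partial_Cg(\bar x)$ consists of the functionals majorized by
$$g^\circ(\bar x;h):=\limsup_{u\to\bar x,\ s\to0^+}\frac{g(u+sh)-g(u)}s .$$
For convex $g$, both sets equal the subdifferential of convex analysis.

A family $\{f_t\}_{t\in T}$ is *uniformly Lipschitz at* $\bar x$ if $f(\bar x)<+\infty$ and all the $f_t$ are Lipschitz with a common constant on a common neighborhood of $\bar x$.

**Definition 2.1.** The space $X$ admits *countable reduction* for a subdifferential $\partial$ if the following holds. For every family $\{f_t\}_{t\in T}$ that is uniformly Lipschitz at a point $\bar x$ and every $x^*\in\partial f(\bar x)$, there is a countable set $T_0\subseteq T$ such that
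$$x^*\in\partial f_S(\bar x)\quad\text{for all countable }S\text{ with }T_0\subseteq S\subseteq T.\tag{2}$$

The space $X$ has *property* (C) if every family of closed convex subsets of $X$ with empty intersection has a countable subfamily with empty intersection. A subset of a topological space is *countably closed* if it contains the closure of each of its countable subsets. For a compact Hausdorff space $K$, we denote by $P(K)$ the set of Radon probabilities on $K$, with the weak* topology.

**Proposition 2.2** (Pol [20], [21, Lemma 3.2]; see [1, Lemma 3.3] for this formulation). *The space $X$ has property* (C) *if and only if every convex, countably closed subset of $\mathbb B_{X^*}$ is closed. For $X=C(K)$, the same equivalence holds with $P(K)$ in place of $\mathbb B_{X^*}$.*

The injective tensor product $X\widehat\otimes_\varepsilon X$ is the completion of $X\otimes X$ under the norm
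$$\|z\|=\sup\{|\langle x^*\otimes y^*,z\rangle|:\ x^*,y^*\in\mathbb B_{X^*}\}.$$
One has $C(K)\widehat\otimes_\varepsilon C(K)=C(K\times K)$.

A *Markushevich basis* is a biorthogonal system $(x_i,x_i^*)$ whose vectors are linearly dense in $X$ and whose functionals separate the points of $X$. The space $X$ is *WLD* if it contains a linearly dense set on which every $x^*\in X^*$ has countable support. Subspaces of WCG spaces are WLD. A measure $\mu$ has *countable type* if $L^1(\mu)$ is separable.

**Proposition 2.3** ([1, Sections 2.5–2.7 and Corollary 7.6]). *Let $X$ be WLD.*

(i) *$X$ has property* (C) *and a Markushevich basis.*

(ii) *If every $\mu\in P(\mathbb B_{X^*})$ has countable type, then $X\widehat\otimes_\varepsilon X$ is WLD.*

(iii) *The hypothesis of* (ii) *holds if $X$ is a subspace of a WCG space. Under* MA+¬CH, *it holds for every WLD space.*

Let $\Omega:=\{-1,1\}^{\omega_1}$, and let $\lambda$ be its Haar probability. The Walsh functions $w_A(\theta):=\prod_{\gamma\in A}\theta_\gamma$, with $A\subseteq\omega_1$ finite, form an orthonormal basis of $L^2(\lambda)$. In particular, each element of $L^2(\lambda)$ depends on countably many coordinates.

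**Proposition 2.4** (Maharam [13], together with [19, Lemma 2.2]). *If a compact space $K$ carries a Radon probability that is not of countable type, then the measure algebra of some $\mu\in P(K)$ is isomorphic to that of $\lambda$.*

We also use the $\Delta$-system lemma: every uncountable family of finite sets has an uncountable subfamily in which any two distinct members have the same intersection, called the *root*.

## 3. Descent sets along monotone families

In this section we express the conditions $0\notin\partial_Gg(\bar x)$ and $0\notin\partial_Cg(\bar x)$ through the values of $g$. In this form they can be combined with inequalities between functions.

**Definition 3.1.** A nonempty compact set $D\subseteq X$ is a *descent set* for $g$ at $\bar x$, of radius $r>0$, if
$$\min_{v\in D}g(x+sv)\le g(x)-s\qquad\text{for all }x\in B[\bar x,r],\ s\in[0,r].\tag{3}$$

By an *ellipsoid* we mean a set of the form $\{\sum_{j=1}^lb_jv_j:\sum_jb_j^2\le1\}$, where $v_1,\dots,v_l\in X$. The next proposition is a primal restatement of the definitions. Its proof uses a standard penalization, as in the decrease principles of [3].

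**Proposition 3.2.** *Let $g\colon X\to\mathbb R$ be Lipschitz and let $\bar x\in X$.*

(i) *$0\notin\partial_Cg(\bar x)$ if and only if some singleton is a descent set for $g$ at $\bar x$.*

(ii) *If $g$ has a finite descent set at $\bar x$, then $0\notin\partial_Gg(\bar x)$.*

(iii) *If $0\notin\partial_Gg(\bar x)$, then some ellipsoid is a descent set for $g$ at $\bar x$.*

*Proof.* (i) If $0\notin\partial_Cg(\bar x)$, then $g^\circ(\bar x;v)<-1$ for some $v$, and $\{v\}$ is a descent set. Conversely, if $\{v\}$ is a descent set, then $g^\circ(\bar x;v)\le-1$.

(ii) Let $D$ be a finite descent set of radius $r$, and let $L$ be its span. Given $u\in B(\bar x,r)$, some $v\in D$ satisfies $g(u+sv)\le g(u)-s$ for arbitrarily small $s>0$. Hence $\partial^-_Lg(u)$ misses
$$\{y^*:\langle y^*,v\rangle>-1\text{ for all }v\in D\}.$$
This set is a weak* neighborhood of zero that does not depend on $u$, so (1) gives the conclusion.

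(iii) By (1), there are $L$, $\rho>0$ and a weak* neighborhood $V$ of zero such that $V\cap\partial_L^-g(u)=\emptyset$ for all $u\in B(\bar x,\rho)$. This remains true if $L$ is enlarged. We may therefore choose $L$ and a scalar product $(\cdot|\cdot)$ on it, with norm $|\cdot|$ and closed unit ball $D$, so that
$$\{y^*:\langle y^*,v\rangle\le2\text{ for all }v\in D\}\subseteq V .$$
Take $r>0$ with $B[\bar x,r]+rD\subseteq B(\bar x,\rho)$, and suppose that (3) fails for some $x$ and $s$. Then $s>0$, and the function $v\mapsto g(x+sv)+s|v|^2$ is larger on the unit sphere of $L$ than at zero. It thus attains its minimum over $D$ at a point $v_0$ with $|v_0|<1$. Any continuous linear extension to $X$ of $h\mapsto-2(v_0|h)$ then belongs to $V\cap\partial^-_Lg(x+sv_0)$, a contradiction. $\square$

Descent steps for different functions can be concatenated, provided that they are taken from the largest function to the smallest.

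**Lemma 3.3.** *Let $g_1\ge\dots\ge g_n$ be Lipschitz functions on $X$ and let $m\ge1$. Suppose that $D_i\subseteq m\mathbb B_X$ is a descent set of radius $1/m$ for $g_i$ at $\bar x$. If $a\in\Delta_n$, $\|x-\bar x\|\le1/(2m)$ and $0\le s\le1/(2m^2)$, then*
$$g_n(x+sv)\le g_1(x)-s\quad\text{for some }v\in\sum_{i=1}^na_iD_i .$$

*Proof.* Put $x_0:=x$ and $g_0:=g_1$. Choose successively $v_i\in D_i$ so that $x_i:=x_{i-1}+sa_iv_i$ satisfies
$$g_i(x_i)\le g_i(x_{i-1})-sa_i\le g_{i-1}(x_{i-1})-sa_i .$$
This is possible because $\|x_{i-1}-\bar x\|\le1/(2m)+sm\le1/m$ and $sa_i\le 1/m$. Adding the inequalities gives the result. $\square$

Property (C) enters through the following lemma. It provides a combination of later sets that is almost contained in the span of earlier ones.

**Lemma 3.4.** *Let $(D_\xi)_{\xi<\omega_1}$ be subsets of $X$, and let $Z_\xi$ be the closed linear span of $\bigcup_{\eta<\xi}D_\eta$. Assume one of the following:*

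(a) *every $D_\xi$ is a singleton and $X$ has property* (C);

(b) *every $D_\xi$ is an ellipsoid and $X\widehat\otimes_\varepsilon X$ has property* (C).

*Then for every $\varepsilon>0$ there are countable ordinals $\xi_1>\dots>\xi_n\ge\xi$ and $a\in\Delta_n$ such that*
$$d_{Z_\xi}(v)\le\varepsilon\quad\text{for all }v\in\sum_{i=1}^na_iD_{\xi_i}.$$

*Proof.* In case (a), write $D_\xi=\{z_\xi\}$. In case (b), let $v_{\xi,1},\dots,v_{\xi,l_\xi}$ generate $D_\xi$, and put $z_\xi:=\sum_jv_{\xi,j}\otimes v_{\xi,j}$. Then
$$\max_{v\in D_\xi}\langle y^*,v\rangle=\langle y^*\otimes y^*,z_\xi\rangle^{1/2}\qquad(y^*\in X^*).\tag{4}$$

In either case, any countably many of the sets $\overline{\mathrm{co}}\{z_\eta:\eta\ge\xi\}$ have a common point. By property (C), some $z$ belongs to all of them. Since $z$ is the limit of a sequence of finite convex combinations, we can fix $\xi<\omega_1$ with $z\in\overline{\mathrm{co}}\{z_\eta:\eta<\xi\}$.

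In case (a), we have $z\in Z_\xi$, and it suffices to approximate $z$ by a convex combination of points $z_\eta$ with $\eta\ge\xi$.

In case (b), choose $\xi_1>\dots>\xi_n\ge\xi$ and $a\in\Delta_n$ with $\|\sum_ia_iz_{\xi_i}-z\|\le\varepsilon^2$. Let $v\in\sum_ia_iD_{\xi_i}$ and $y^*\in\mathbb B_{X^*}\cap Z_\xi^\perp$. Since $\langle y^*\otimes y^*,z\rangle=0$, formula (4) and the concavity of the square root give
$$\langle y^*,v\rangle\le\Big\langle y^*\otimes y^*,\sum_ia_iz_{\xi_i}\Big\rangle^{1/2}\le\varepsilon .$$
By the Hahn–Banach theorem, $d_{Z_\xi}(v)\le\varepsilon$. $\square$

Our counterexamples for $\partial_G$ will be built from seminorms.

**Lemma 3.5.** *Let $(p_\xi)_{\xi<\omega_1}$ be a nonincreasing family of continuous seminorms on $X$ with $\inf_\xi p_\xi=0$. Suppose that there are vectors $v_\xi$ such that*
$$\max\{p_\xi(x+sv_\xi),\,p_\xi(x-sv_\xi)\}\ge p_\xi(x)+s\qquad(x\in X,\ s\ge0).\tag{5}$$
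*Then the functions $f_\xi:=-p_\xi$ are uniformly Lipschitz, their supremum is zero, and $0\notin\partial_Gf_\xi(0)$ for every $\xi$. In particular, $X$ does not admit countable reduction for $\partial_G$.*

*Proof.* The functions are uniformly Lipschitz because $p_\xi\le p_0$. By (5), $\{v_\xi,-v_\xi\}$ is a descent set for $f_\xi$, so Proposition 3.2(ii) applies. Finally, every countable subset of $\omega_1$ lies in some $S=[0,\xi]$, and then $f_S=f_\xi$. $\square$

The simplest instance is $X=\ell^1(\omega_1)$ with $p_\xi(x)=\sum_{\gamma\ge\xi}|x_\gamma|$.

## 4. Countable reduction for the supremum function

We begin with the positive result. It requires no smoothness of the space and no structure on the index set.

**Theorem 4.1.** *Let $X$ be a Banach space.*

(a) *If $X$ has property* (C), *then $X$ admits countable reduction for $\partial_C$.*

(b) *If $X\widehat\otimes_\varepsilon X$ has property* (C), *then $X$ admits countable reduction for $\partial_G$.*

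*Proof.* We treat both cases together and write $\partial$ for the corresponding subdifferential. In case (a), *admissible sets* and *test sets* are singletons. In case (b), admissible sets are ellipsoids and test sets are nonempty finite sets.

Let $\{f_t\}_{t\in T}$ be uniformly Lipschitz at $\bar x$, and let $x^*\in\partial f(\bar x)$. Compose the data with the radial retraction onto a small closed ball around $\bar x$, and then subtract $x^*$. We may thus assume that $x^*=0$ and that every $f_t$ is $k$-Lipschitz on $X$, for some $k>0$.

Suppose that (2) fails for every countable $T_0$. For $m\ge1$, let $\mathcal B_m$ be the collection of countable sets $S\subseteq T$ such that $f_S$ has an admissible descent set at $\bar x$, of radius $1/m$ and contained in $m\mathbb B_X$. By Proposition 3.2, every countable subset of $T$ is contained in a member of $\bigcup_{m\in\mathbb N}\mathcal B_m$.

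The same is then true for a single $\mathcal B_m$. Otherwise, choose for each $m$ a countable set contained in no member of $\mathcal B_m$, and consider the union of these sets. Fix such an $m$.

We construct by recursion a nondecreasing family $(S_\xi)_{\xi<\omega_1}$ in $\mathcal B_m$, together with corresponding descent sets $D_\xi$. At step $\xi$, let $Q_\xi$ be a countable dense subset of
$$Z_\xi:=\overline{\mathrm{span}}\bigcup_{\eta<\xi}D_\eta .$$
Let $F\subseteq Q_\xi$ be a test set. Since $0\in\partial f(\bar x)$, Proposition 3.2 shows that $2F$ is not a descent set of radius $1/(4m^2)$ for $f$ at $\bar x$. Hence there are $x_F\in B[\bar x,1/(2m)]$ and $s_F\in(0,1/(2m^2)]$ such that
$$f(x_F+s_Fu)>f(x_F)-s_F/2\qquad\text{for all }u\in F.$$
Each of these inequalities is witnessed by a single index $t\in T$, and there are countably many pairs $(F,u)$. We can therefore choose $S_\xi\in\mathcal B_m$, containing all earlier $S_\eta$, such that
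$$f_{S_\xi}(x_F+s_Fu)>f(x_F)-s_F/2\quad\text{for every test set }F\subseteq Q_\xi\text{ and every }u\in F.\tag{6}$$
Let $D_\xi$ be a descent set witnessing that $S_\xi\in\mathcal B_m$. This completes the recursion.

Apply Lemma 3.4 with $\varepsilon=1/(4k)$ to obtain $\xi_1>\dots>\xi_n\ge\xi$ and $a\in\Delta_n$. The set $D:=\sum_ia_iD_{\xi_i}$ is compact, and it is a singleton in case (a). So there is a test set $F\subseteq Q_\xi$ with $D\subseteq F+2\varepsilon\mathbb B_X$. Since
$$f\ge f_{S_{\xi_1}}\ge\dots\ge f_{S_{\xi_n}}\ge f_{S_\xi},$$
Lemma 3.3 yields $v\in D$ with $f_{S_\xi}(x_F+s_Fv)\le f(x_F)-s_F$. Taking $u\in F$ with $\|u-v\|\le2\varepsilon$, we get
$$f_{S_\xi}(x_F+s_Fu)\le f(x_F)-s_F+2k\varepsilon s_F=f(x_F)-s_F/2 .$$
This contradicts (6). $\square$

**Corollary 4.2.** *Every closed subspace of a WCG space admits countable reduction for both $\partial_G$ and $\partial_C$.*

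*Proof.* Combine Theorem 4.1 with Proposition 2.3. $\square$

For the Clarke subdifferential, linear data already present every obstruction.

**Theorem 4.3.** *For a Banach space $X$, the following are equivalent:*

(i) *$X$ has property* (C);

(ii) *$X$ admits countable reduction for $\partial_C$;*

(iii) *for every family that is uniformly Lipschitz at a point $\bar x$,*
$$\partial_Cf(\bar x)\subseteq\bigcup\{\partial_Cf_S(\bar x):S\subseteq T\text{ countable}\}.$$

*Proof.* Theorem 4.1 gives (i)⇒(ii), and (ii)⇒(iii) is clear. If (i) fails, Proposition 2.2 provides a convex, countably closed set $T\subseteq\mathbb B_{X^*}$ and a point $x^*\in(\mathrm{cl}^{w^*}T)\setminus T$. Put $f_t:=\langle t,\cdot\rangle$. Then $x^*\in\partial_Cf(0)$. For countable $S\subseteq T$, the set $\partial_Cf_S(0)$ is the weak* closure of the rational convex combinations of elements of $S$, so it is contained in $T$. Thus (iii) fails. $\square$

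For the geometric subdifferential there is a second obstruction. Plebanek and Sobota [19] used Maharam's theorem and independence to show that a measure of uncountable type on $K$ rules out property (C) for $C(K\times K)$. We use the same ingredients to produce seminorms as in Lemma 3.5.

**Theorem 4.4.** *If $X$ admits countable reduction for $\partial_G$, then $X$ has property* (C) *and every $\mu\in P(\mathbb B_{X^*})$ has countable type.*

*Proof.* The functions $f_S$ in the preceding proof are convex, so that argument also gives property (C) here.

Suppose that the second assertion fails, and take $\mu\in P(\mathbb B_{X^*})$ as in Proposition 2.4. Regard $X$ as a subspace of $C(\mathbb B_{X^*})$ and identify $L^\infty(\mu)$ with $L^\infty(\lambda)$. This gives a bounded operator $J\colon X\to L^\infty(\lambda)$. By the Stone–Weierstrass theorem, the unital algebra generated by $J(X)$ is dense in $L^1(\lambda)$. Hence no countable set of coordinates determines all the functions in $J(X)$.

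We can therefore choose recursively vectors $v_\xi$, finite sets $A_\xi$ and countable sets $I_\xi$, with $A_\xi\subseteq I_\xi\subseteq\omega_1$, such that $Jv_\xi$ depends only on the coordinates in $I_\xi$ and
$$\int w_{A_\xi}Jv_\xi\,d\lambda=1,\qquad A_\xi\not\subseteq\bigcup_{\eta<\xi}I_\eta .$$
Passing to an uncountable subfamily and reindexing it in increasing order, we may assume that the $A_\xi$ form a $\Delta$-system with root $R$ and that no $A_\xi$ equals $R$. The sets $A_\xi\setminus R$ are pairwise disjoint. Since $R\subseteq I_\xi$, we also have
$$A_\eta\setminus R\not\subseteq I_\xi\qquad\text{whenever }\eta>\xi.\tag{7}$$

Put $r_\xi:=w_{A_\xi\setminus R}$, and let $\Sigma_\xi$ be the $\sigma$-algebra generated by $\{r_\eta:\eta\ge\xi\}$. Define
$$Ux:=w_RJx-\int w_RJx\,d\lambda,\qquad p_\xi(x):=\big\|\mathbb E[Ux\mid\Sigma_\xi]\big\|_\infty .$$
The $p_\xi$ form a nonincreasing family of continuous seminorms. Each $Ux$ has mean zero and depends on countably many coordinates. For all large $\xi$ it is independent of $\Sigma_\xi$, and so $p_\xi(x)=0$.

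The finite products of distinct $r_\eta$ with $\eta\ge\xi$ form an orthonormal basis of $L^2(\Sigma_\xi)$. By (7), $Uv_\xi$ is orthogonal to every such product involving some $\eta>\xi$. It is also orthogonal to the constants, and $\int r_\xi Uv_\xi\,d\lambda=1$. Consequently
$$\mathbb E[Uv_\xi\mid\Sigma_\xi]=r_\xi .$$
Since $|r_\xi|=1$, we have $\max_\pm|\varphi\pm sr_\xi|=|\varphi|+s$ for every function $\varphi$ and every $s\ge0$. This gives (5), and Lemma 3.5 yields a contradiction. $\square$

To close the circle of implications for $C(K)$ spaces we need the next lemma, which is probably known to specialists. Its proof adapts the usual argument for the tightness of a product (compare [1, Lemma 3.4]).

**Lemma 4.5.** *If $C(K)$ has property* (C) *and every $\mu\in P(K)$ has countable type, then $C(K\times K)$ has property* (C).

*Proof.* Let $\pi\colon P(K\times K)\to P(K)$ send a measure to the average of its two marginals. This map is affine and continuous. If $\pi(\rho)=\mu$ and $u,u',v,v'\in\mathbb B_{C(K)}$, then
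$$\Big|\int(u\otimes v-u'\otimes v')\,d\rho\Big|\le2\|u-u'\|_{L^1(\mu)}+2\|v-v'\|_{L^1(\mu)} .$$
As $L^1(\mu)$ is separable, countably many continuous functions separate the points of the compact set $\pi^{-1}(\mu)$. Thus every fiber of $\pi$ is metrizable.

Let $A\subseteq P(K\times K)$ be convex and countably closed, and suppose that $\rho\in\overline A\setminus A$. The set $A\cap\pi^{-1}(\pi(\rho))$ is closed by metrizability, so it misses some closed convex neighborhood $V$ of $\rho$. The set $\pi(A\cap V)$ is convex and, by compactness, countably closed. By Proposition 2.2 it is closed. Since $\rho\in\overline{A\cap V}$, we get $\pi(\rho)\in\pi(A\cap V)$, contrary to the choice of $V$. Hence $A$ is closed, and Proposition 2.2 applies. $\square$

**Theorem 4.6.** *Assume that $X=C(K)$ for a compact Hausdorff space $K$, or that $X$ has a Markushevich basis. The following are equivalent:*

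(i) *$X$ admits countable reduction for $\partial_G$;*

(ii) *$X$ has property* (C) *and every $\mu\in P(\mathbb B_{X^*})$ has countable type;*

(iii) *$X\widehat\otimes_\varepsilon X$ has property* (C).

*The implications* (iii)⇒(i)⇒(ii) *hold in every Banach space.*

*Proof.* By Theorems 4.1 and 4.4, only (ii)⇒(iii) remains. For $X=C(K)$ it follows from Lemma 4.5, because $K$ embeds in $\mathbb B_{X^*}$.

Now let $(x_i,x_i^*)$ be a Markushevich basis. We recall the known argument showing that property (C) makes $X$ WLD (see [8, Chapter 5]). If $X$ were not WLD, there would be $x^*\in X^*$ and distinct indices $i_\xi$, $\xi<\omega_1$, with $\langle x^*,x_{i_\xi}\rangle\ge1$. By property (C), the sets $\overline{\mathrm{co}}\{x_{i_\eta}:\eta\ge\xi\}$ would have a common point $z$. Then $\langle x^*,z\rangle\ge1$, although every $x_i^*$ vanishes at $z$, which is impossible. So $X$ is WLD, and Proposition 2.3 gives (iii). $\square$

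**Remark 4.7.** Let $X$ be nonseparable, and let $Z$ range over its closed separable subspaces. In each example below the supremum is identically zero.

(a) *Viscosity subdifferentials do not admit countable reduction.* Take $f_Z:=-d_Z$. For countable $S$, we have $f_S(0)=0$ and $f_S\le-d_Y$ for some closed separable subspace $Y$. If $v\notin Y$, then $f_S(\pm sv)\le-s\,d_Y(v)$ for all $s>0$. Thus no Gâteaux differentiable function touches $f_S$ from below at zero, and $\partial_\beta f_S(0)=\emptyset$ for every bornology $\beta$.

(b) *The Lipschitz assumption cannot be replaced by equicontinuity.* Let $X$ be a Hilbert space and $f_Z:=-\sqrt{d_Z}$. This function has no Fréchet subgradient on $Z$, and elsewhere its gradient has norm $1/(2\sqrt{d_Z})$. Hence there is no bounded sequence of Fréchet subgradients at points tending to zero. The sequential formulae of [12] (see [17, Proposition 2.1]) give $\partial_Gf_Z(0)=\partial_Cf_Z(0)=\emptyset$. Every countable set of indices can be enlarged to a countable set with a greatest element, so (2) fails.

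(c) *For $\partial_G$, the sets $S$ in (2) must be countable.* Take $f_{y^*,Z}:=-|\langle y^*,\cdot\rangle|-d_Z$ with $\|y^*\|=1$. Given a countable $T_0$, choose a unit functional $y^*$ annihilating all the subspaces that occur in $T_0$. Let $S$ consist of $T_0$ and all pairs $(y^*,Z)$ with this $y^*$. Then $f_S=-|\langle y^*,\cdot\rangle|$, and $0\notin\partial_Gf_S(0)$.

## 5. Weakly Lindelöf determined spaces

Under CH, there is a WLD space whose dual ball carries a measure of uncountable type (see Plebanek [18] and [1, Section 2.7]). By Theorem 4.4, such a space fails countable reduction for $\partial_G$. That argument still allows *some* countable subfamily to recover the subgradient, because the seminorms may jump at limit ordinals.

We now give an example in which no countable subfamily does so. The construction belongs to the same tradition as [18]. The additional ingredients are the coherence condition (ii) below and the use of partial sums in the norm, which together remove the jumps.

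For a clopen set $E\subseteq\Omega$, let $I(E)$ be the smallest finite set of coordinates that determines it. A countable family $\mathcal E$ of clopen sets is *thin* if $\sum_{E\in\mathcal E}\lambda(E)\le1/2$ and each coordinate belongs to $I(E)$ for only finitely many $E\in\mathcal E$.

**Lemma 5.1.** *Assume* CH. *There are thin families $\mathcal E_\gamma$, $\gamma<\omega_1$, such that:*

(i) *$I(E)\subseteq[0,\gamma)$ for all $E\in\mathcal E_\gamma$;*

(ii) *$\mathcal E_\eta\setminus\mathcal E_\gamma$ is finite whenever $\eta<\gamma$;*

(iii) *if $(E_n)$ is a sequence of distinct clopen sets with pairwise disjoint $I(E_n)$ and $\lambda(E_n)\to0$, then some $\mathcal E_\gamma$ contains infinitely many $E_n$.*

*Proof.* By CH, the sequences in (iii) can be listed as $(\sigma_\gamma)_{\gamma<\omega_1}$, each occurring uncountably often.

At step $\gamma$, list the families $\mathcal E_\eta$, $\eta<\gamma$, as $\mathcal H_1,\mathcal H_2,\dots$, adding empty families if needed. If all terms of $\sigma_\gamma$ are determined by coordinates below $\gamma$, include in this list an infinite thin family of its terms. Write $[0,\gamma)$ as the union of finite sets $F_1\subseteq F_2\subseteq\cdots$.

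Remove finitely many members from each $\mathcal H_j$, so that the remaining sets $E$ satisfy $I(E)\cap F_j=\emptyset$ and their measures sum to at most $2^{-j-1}$. Let $\mathcal E_\gamma$ be the union of the remaining families. It is thin, and (i)–(iii) follow from the construction. $\square$

**Theorem 5.2.** *Assume* CH. *There are a WLD space $X$ and concave $1$-Lipschitz functions $f_\xi\colon X\to\mathbb R$, $\xi<\omega_1$, such that $\sup_\xi f_\xi\equiv0$ and*
$$0\notin\partial_Gf_S(0)\quad\text{for every countable }S\subseteq\omega_1 .$$

*Proof.* Take the families of Lemma 5.1 and define, on $\Omega$,
$$h_\gamma:=\prod_{E\in\mathcal E_\gamma}(1-\mathbf 1_E),\qquad u_\gamma(\theta):=\theta_\gamma h_\gamma(\theta).$$
The function $h_\gamma$ is the characteristic function of a closed set of measure at least $1/2$, and it depends only on coordinates below $\gamma$.

Let $\mathbb E_\xi$ denote integration with respect to the coordinates below $\xi$, the others being kept fixed. For a bounded Borel function of countably many coordinates, the result is defined at every point of $\Omega$. We have
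$$\mathbb E_\xi u_\gamma=0\ \ (\gamma<\xi),\qquad \mathbb E_\xi u_\gamma=\theta_\gamma\,\mathbb E_\xi h_\gamma\ \ (\gamma\ge\xi),\qquad \mathbb E_\xi h_\xi\equiv\int h_\xi\,d\lambda\ge\tfrac12 .\tag{8}$$

*Step 1: the space and the functions.* For finitely supported $c=\sum_\gamma c_\gamma e_\gamma\in\mathbb R^{(\omega_1)}$, put
$$p_\xi(c):=\max_{\tau\le\omega_1}\ \sup_{\theta\in\Omega}\Big|\sum_{\gamma<\tau}c_\gamma\,\mathbb E_\xi u_\gamma(\theta)\Big| .$$
These seminorms are nonincreasing in $\xi$, because $\mathbb E_\eta=\mathbb E_\eta\mathbb E_\xi$ for $\xi\le\eta$. If $\xi$ is the first element of the support of $c$, the choice $\tau=\xi+1$ gives $p_0(c)\ge p_\xi(c)\ge|c_\xi|/2$. Thus $p_0$ is a norm.

Let $X$ be the completion under $p_0$. Extend each $p_\xi$ by continuity, and put $f_\xi:=-p_\xi$. By (8) and density, $\inf_\xi p_\xi=0$ on $X$. The sums with $\tau\le\xi$ vanish, and $|\mathbb E_\xi u_\xi|\ge1/2$ everywhere. Hence (5) holds with $v_\xi=2e_\xi$. By Lemma 3.5, $\sup_\xi f_\xi\equiv0$ and $0\notin\partial_Gf_\xi(0)$ for every $\xi$.

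*Step 2: continuity at limit ordinals.* We claim that
$$\inf_{\xi<\delta}p_\xi=p_\delta\quad\text{for every nonzero limit ordinal }\delta<\omega_1.\tag{9}$$
This will give $f_S=f_{\sup S}$, and therefore $0\notin\partial_Gf_S(0)$, for every countable $S$.

It suffices to prove the inequality "$\le$" at a finitely supported $c$. By (8), we may assume that its support $\{\gamma_1<\dots<\gamma_l\}$ lies in $[\delta,\omega_1)$. Take $\xi_n\uparrow\delta$. The vector $c$ has finitely many truncations, and truncation does not increase $p_\delta$. So it is enough to show that, for every sequence $(\theta^n)$ in $\Omega$,
$$\limsup_n\Big|\sum_{i=1}^lc_{\gamma_i}\mathbb E_{\xi_n}u_{\gamma_i}(\theta^n)\Big|\le p_\delta(c).\tag{10}$$
Pass to a subsequence that realizes the upper limit and converges to some $\theta\in\Omega$ on the countable set of coordinates $[0,\gamma_l]$. For every function $\varphi$ of finitely many of these coordinates,
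$$\mathbb E_{\xi_n}\varphi(\theta^n)=\mathbb E_\delta\varphi(\theta)\quad\text{for all large }n.\tag{11}$$

Let $\mathcal E:=\bigcup_i\mathcal E_{\gamma_i}$, and for $\mathcal G\subseteq\mathcal E$ put
$$h_i^{\mathcal G}:=\prod_{E\in\mathcal E_{\gamma_i}\cap\mathcal G}(1-\mathbf 1_E).$$
Fix $\varepsilon>0$. By dominated convergence, there is a finite $\mathcal G\subseteq\mathcal E$ such that
$$0\le\mathbb E_\delta(h_i^{\mathcal G}-h_{\gamma_i})(\theta)\le\varepsilon\qquad(i=1,\dots,l).\tag{12}$$
By thinness and Lemma 5.1(ii), there is a finite family $\mathcal G'$, with $\mathcal G\subseteq\mathcal G'\subseteq\mathcal E$, that contains:

- every member of $\mathcal E_{\gamma_i}\setminus\mathcal E_{\gamma_j}$, for $i<j$;
- every $E\in\mathcal E$ such that $I(E)$ meets $I(E')$ for some $E'\in\mathcal G$.

Put $q_i:=h_i^{\mathcal E\setminus\mathcal G'}$ and $b_{i,n}:=\mathbb E_{\xi_n}q_i(\theta^n)$. The first condition gives
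$$1\ge b_{1,n}\ge\dots\ge b_{l,n}\ge0 .\tag{13}$$
The second shows that $q_i$ and $h_i^{\mathcal G}$ depend on disjoint sets of coordinates. Since $h_{\gamma_i}=h_i^{\mathcal G'}q_i$, it follows that
$$0\le b_{i,n}\,\mathbb E_{\xi_n}h_i^{\mathcal G}(\theta^n)-\mathbb E_{\xi_n}h_{\gamma_i}(\theta^n)\le\mathbb E_{\xi_n}(h_i^{\mathcal G}-h_i^{\mathcal G'})(\theta^n).$$
By (11) and (12), the right-hand side is at most $\varepsilon$ for large $n$. For such $n$, both $\mathbb E_{\xi_n}h_{\gamma_i}(\theta^n)$ and $b_{i,n}\mathbb E_\delta h_{\gamma_i}(\theta)$ lie in the interval of length $\varepsilon$ whose right endpoint is $b_{i,n}\mathbb E_\delta h_i^{\mathcal G}(\theta)$. Also, $\theta^n_{\gamma_i}=\theta_{\gamma_i}$ eventually. Hence
$$\big|\mathbb E_{\xi_n}u_{\gamma_i}(\theta^n)-b_{i,n}\,\mathbb E_\delta u_{\gamma_i}(\theta)\big|\le\varepsilon\quad\text{for all large }n.$$
Summation by parts and (13) give
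$$\Big|\sum_ic_{\gamma_i}b_{i,n}\,\mathbb E_\delta u_{\gamma_i}(\theta)\Big|\le p_\delta(c).$$
The left-hand side of (10) is therefore at most $p_\delta(c)+\varepsilon\sum_i|c_{\gamma_i}|$. Letting $\varepsilon\to0$ proves (10), and with it (9).

*Step 3: the space is WLD.* Let $M$ be the set of pairs $(\theta,\alpha)\in\Omega\times\{0,1\}^{\omega_1}$ such that
$$\alpha_\gamma\le h_\gamma(\theta)\ \text{ for all }\gamma,\qquad \alpha_\eta\ge\alpha_\gamma h_\eta(\theta)\ \text{ for all }\eta<\gamma .$$
The first group of conditions defines a closed set. On this set,
$$\alpha_\gamma h_\eta(\theta)=\alpha_\gamma\prod_{E\in\mathcal E_\eta\setminus\mathcal E_\gamma}(1-\mathbf 1_E(\theta)),$$
which is continuous by Lemma 5.1(ii). So $M$ is compact.

A pair belongs to $M$ exactly when there is $\tau\le\omega_1$ such that $\alpha_\gamma=h_\gamma(\theta)$ for $\gamma<\tau$ and $\alpha_\gamma=0$ for $\gamma\ge\tau$. Indeed, for a pair in $M$ one takes $\tau=\sup\{\gamma+1:\alpha_\gamma=1\}$, and the converse is immediate. Hence $e_\gamma\mapsto\theta_\gamma\alpha_\gamma$ defines an isometric embedding of $X$ into $C(M)$. By the Hahn–Banach and Riesz theorems, it suffices to prove that every $\mu\in P(M)$ satisfies
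$$\int\theta_\gamma\alpha_\gamma\,d\mu=0\quad\text{for all but countably many }\gamma.\tag{14}$$

Consider the relatively open sets
$$N_\gamma:=\{(\theta,\alpha)\in M:\ \alpha_\eta=1\text{ for some }\eta\ge\gamma\}.$$
Outside $N_\gamma$ we have $\alpha_\gamma=0$. On $N_\gamma$ we have $\alpha_\gamma=h_\gamma(\theta)$, and $\theta$ belongs to only finitely many members of $\mathcal E_\gamma$, by Lemma 5.1(ii).

The $\omega_1$-sequence $\mu(N_\gamma)$ is nonincreasing, so it is constant from some $\gamma_0$ on. Let $\nu$ be the projection to $\Omega$ of the restriction of $\mu$ to $N_{\gamma_0}$. Then $\nu(\Omega)\le1$ and
$$\int\theta_\gamma\alpha_\gamma\,d\mu=\int u_\gamma\,d\nu\qquad(\gamma\ge\gamma_0).$$
Moreover, for each $\gamma\ge\gamma_0$, and hence for each $\gamma$ by Lemma 5.1(ii),
$$\nu\text{-almost every point lies in only finitely many members of }\mathcal E_\gamma.\tag{15}$$

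Suppose that (14) fails. The function $h_\gamma$ is a bounded pointwise limit of a sequence of functions of finitely many coordinates below $\gamma$. Thus $\int u_\gamma\,d\nu\neq0$ implies that $\int w_A\,d\nu\ne0$ for some finite $A$ with $\max A=\gamma$. There are therefore uncountably many $A$ with $\int w_A\,d\nu\neq0$.

By the $\Delta$-system lemma, we find $\varepsilon>0$ and distinct sets $A_1,A_2,\dots$, forming a $\Delta$-system with root $R$ and all different from $R$, such that the numbers $\int w_{A_j}\,d\nu$ have the same sign and modulus at least $2\varepsilon$. Choose pairwise disjoint sets $B_n\subseteq\mathbb N$ of cardinality $n$, and put
$$\varphi_n:=\frac1n\sum_{j\in B_n}w_{A_j\setminus R},\qquad E_n:=\{|\varphi_n|\ge\varepsilon\}.$$
Since $\int\varphi_n^2\,d\lambda=1/n$, we have $\lambda(E_n)\to0$. On the other hand, $|\varphi_n|\le1$ and
$$\int|\varphi_n|\,d\nu\ge\Big|\int w_R\varphi_n\,d\nu\Big|\ge2\varepsilon ,$$
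so $\nu(E_n)\ge\varepsilon$.

The $E_n$ are nonempty clopen sets with pairwise disjoint $I(E_n)$. Their $\lambda$-measures are positive and tend to zero, so after passing to a subsequence they are distinct. By Lemma 5.1(iii), some $\mathcal E_\gamma$ contains infinitely many of them. The set of points lying in infinitely many members of this $\mathcal E_\gamma$ then has $\nu$-measure at least $\varepsilon$. This contradicts (15), and the proof is complete. $\square$

**Corollary 5.3.** *Every WLD space admits countable reduction for $\partial_C$. The assertion that every WLD space admits countable reduction for $\partial_G$ is true under* MA+¬CH *and false under* CH, *and is thus independent of* ZFC. *The same holds if* (2) *is required for only one countable set $S$.*

*Proof.* The positive statements follow from Proposition 2.3 and Theorem 4.1. The negative ones follow from Theorem 5.2. $\square$

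## 6. Final comments

The spaces $C(K)$ and $\ell^\infty(\Gamma)$ motivate the study in [17], and our results cover both. For infinite $\Gamma$, the space $\ell^\infty(\Gamma)$ contains $\ell^1(\omega_1)$ and so fails property (C). It admits countable reduction for neither $\partial_C$ nor $\partial_G$. The space $C(K)$ admits countable reduction for $\partial_G$ exactly when $C(K\times K)$ has property (C). This includes all Rosenthal compacta (see [19, Section 5]), and in particular the split interval, for which $C(K)$ is not WLD.

On WCG Asplund spaces, the limiting subdifferential of a Lipschitz function coincides with the geometric one [14, Theorem 3.59]. Corollary 4.2 therefore gives countable reduction for the limiting subdifferential in these spaces, which include all reflexive spaces.

The rich families used in [17] come from projectional generators, which are available in all WLD spaces (see [6]). One might expect the passage from WCG to WLD spaces to be routine for our question as well. Corollary 5.3 shows that it cannot be made in ZFC.

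Theorems 4.1 and 4.4 also have a consequence that does not involve subdifferentials. If $X\widehat\otimes_\varepsilon X$ has property (C), then every Radon probability on $\mathbb B_{X^*}$ has countable type. This conclusion was obtained in [1, Corollary 7.7], extending [19], under an additional approximation or complementation hypothesis on $X$. No such hypothesis is needed here.

For a general Banach space, we do not know whether either of the implications (iii)⇒(i)⇒(ii) in Theorem 4.6 can be reversed. A counterexample would have to be a space with property (C) that has no Markushevich basis and is not isomorphic to a $C(K)$ space.

## References

[1] A. Avilés, G. Martínez-Cervantes, J. Rodríguez, A. Rueda Zoca: *Topological properties in tensor products of Banach spaces*, J. Funct. Analysis 283 (2022), art. 109688; arXiv:2202.00371.

[2] F. H. Clarke: *Optimization and Nonsmooth Analysis*, SIAM, Philadelphia (1990).

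[3] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, P. R. Wolenski: *Nonsmooth Analysis and Control Theory*, Springer, New York (1998).

[4] R. Correa, A. Hantoute, M. A. López: *Subdifferential of the supremum function: moving back and forth between continuous and non-continuous settings*, arXiv:2004.01173 (2020).

[5] H. H. Corson: *The weak topology of a Banach space*, Trans. Amer. Math. Soc. 101 (1961) 1–15.

[6] M. Cúth, M. Fabian: *Rich families and projectional skeletons in Asplund WCG spaces*, J. Math. Anal. Appl. 448(2) (2017) 1618–1632.

[7] M. Fabian, A. D. Ioffe: *Separable reductions and rich families in the theory of Fréchet subdifferentials*, J. Convex Analysis 23(3) (2016) 631–648.

[8] P. Hájek, V. Montesinos Santalucía, J. Vanderwerff, V. Zizler: *Biorthogonal Systems in Banach Spaces*, Springer, New York (2008).

[9] A. Hantoute, M. A. López, C. Zălinescu: *Subdifferential calculus rules in convex analysis: a unifying approach via pointwise supremum functions*, SIAM J. Optimization 19(2) (2008) 863–882.

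[10] A. D. Ioffe: *Approximate subdifferentials and applications. II*, Mathematika 33(1) (1986) 111–128.

[11] A. D. Ioffe: *Approximate subdifferentials and applications. III: The metric theory*, Mathematika 36(1) (1989) 1–38.

[12] M. Ivanov: *Sequential representation formulae for G-subdifferential and Clarke subdifferential in smooth Banach spaces*, J. Convex Analysis 11(1) (2004) 179–196.

[13] D. Maharam: *On homogeneous measure algebras*, Proc. Nat. Acad. Sci. U.S.A. 28 (1942) 108–111.

[14] B. S. Mordukhovich: *Variational Analysis and Generalized Differentiation. I: Basic Theory*, Springer, Berlin (2006).

[15] B. S. Mordukhovich, T. T. A. Nghia: *Subdifferentials of nonconvex supremum functions and their applications to semi-infinite and infinite programs with Lipschitzian data*, SIAM J. Optimization 23(1) (2013) 406–431.

[16] P. Pérez-Aros: *Subdifferential formulae for the supremum of an arbitrary family of functions*, SIAM J. Optimization 29(2) (2019) 1714–1743.

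[17] P. Pérez-Aros, D. Salas, E. Vilches: *On formulae for the Ioffe geometric subdifferential of a supremum function*, J. Convex Analysis 27(2) (2020) 487–508.

[18] G. Plebanek: *Convex Corson compacta and Radon measures*, Fund. Math. 175 (2002) 143–154.

[19] G. Plebanek, D. Sobota: *Countable tightness in the spaces of regular probability measures*, Fund. Math. 229 (2015) 159–169; arXiv:1405.2527.

[20] R. Pol: *On a question of H. H. Corson and some related problems*, Fund. Math. 109 (1980) 143–154.

[21] R. Pol: *Note on the spaces $P(S)$ of regular probability measures whose topology is determined by countable subsets*, Pacific J. Math. 100 (1982) 185–201.
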